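# Distributed Partial Ranking with an Order-Optimal Number of States per Node

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each node of a connected anonymous network votes for one of $K$ choices, and neighbors contact each other at random. We consider the problems in which every rank carries a grade, not all grades are equal, and all nodes must learn the grade of every choice with probability one. Examples are finding the $m$ most popular choices, with or without their order, and finding the choice of a given rank. For positive and distinct vote counts, we determine the optimal number of states per node for every such problem, up to an absolute constant factor. It is $\Theta(|Y|(K+\log R))$, where $Y$ is the set of possible answers and $R$ is the number of connected components formed by the rankings that give one answer. Under the same assumption, deciding whether the ranking is an even permutation takes $\Theta(K\log K)$ states. In complete graphs, telling every node the rank of its own choice takes $\Theta(K^2)$ states. The results concern memory only; we give no bound on the convergence time.

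## I. Introduction

Distributed voting lets very simple devices, such as sensors or molecules, reach a common decision through pairwise contacts. Each device is an automaton whose size does not grow with the network, as in voting automata [2] and population protocols [3]. The basic question is how many states this automaton needs if the decision must always be correct.

Salehkaleybar, Sharif-Nassab and Golestani [1] answered this question for the full ranking of $K$ choices. Their DMVR algorithm uses $K\cdot K!$ states, and they proved that this is optimal. Each possible answer therefore costs $K$ states. For finding only the winner, they used $K2^{K-1}$ states and conjectured optimality. Polynomially many states are now known to suffice [4]–[6]. Natale and Ramezani [6] proved a lower bound of $K^2-K$, and Breitkopf et al. [7] gave an algorithm with $K^3$ states. When each node needs only the rank of its own choice, the best bound we know of is $O(K^4)$ [8].

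Many tasks lie between the winner and the full ranking. A network may have to select a committee, order a short list, or find the choice of median popularity. Lists of top choices were studied in [9] with a randomized algorithm. General constructions turn a quantifier-free formula on the vote counts into an exact algorithm whose number of states is polynomial in the length of the formula [10], or linear in it for large networks [11]. They do not identify the optimal number of states for a given task.

In this paper, we determine when the cost of about $K$ states per answer persists for partial rankings, and what replaces it otherwise. We use the model of [1], including its assumption that the vote counts are positive and distinct. Our contributions are as follows.

- We solve every problem in which the ranks carry grades and the nodes must learn the grade of each choice. If there are at least two grades, the optimal number of states over connected networks is $\Theta(|Y|(K+\log R))$. In particular, the set of the top $m$ choices takes $\Theta(K\binom Km)$ states, and the choice of any given rank takes $\Theta(K^2)$.
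- We prove a lower bound for arbitrary functions of the ranking: an answer whose rankings form $R$ components needs at least $\log_2R$ states. As a consequence, a yes/no question about the ranking can need $\Omega(K\log K)$ states. We match this bound for the parity of the ranking.
- In complete graphs, we show that $\Theta(K^2)$ states are necessary and sufficient for every node to learn the rank of its own choice.

Several ideas come from earlier work. Searching by reversible steps until a test succeeds is used in [10]. The term $K$ in the lower bound follows the counting argument of [1], [6]. The term $\log R$ uses the pumping technique of Czerner, Esparza and Leroux [12]; see also [13]. The pairing of a logarithmic counting bound with a switching network parallels Goemans's work on the permutahedron [14]. Our algorithms rely on random contacts. Unlike the algorithm of [7], they are not claimed to tolerate a weakly fair adversary.

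Section II states the problem and describes the algorithm, and Section III proves its convergence. Section IV derives the matching bounds on the number of states. Section V treats the rank of a node's own choice, and Section VI concludes.

## II. The Routed Partial Ranking (RPR) Algorithm

### A. Problem Statement

The network is a connected undirected graph with $n$ nodes. Each node has a rate-one Poisson clock and contacts a uniformly random neighbor when the clock ticks. Each node votes for one choice in $[K]=\{1,\dots,K\}$, where $K\ge2$. The *input* is the vector $x$ of vote counts. It is *admissible* if its entries are positive and distinct, which implies $n\ge K(K+1)/2$.

A *ranking* is a bijection $\pi$ from ranks to choices. The ranking of an admissible input is the one with $x_{\pi(1)}>\dots>x_{\pi(K)}$. Logarithms are in base two.

An *algorithm* has a finite state set, an initial state for each choice, an output for each state, and a transition rule. The rule gives the new states of the calling and the called node from their old states. None of these depends on the network. The algorithm is *deterministic* if the rule is a function, and *randomized* if it picks the new states with fixed probabilities.

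A configuration is *stable* if no sequence of transitions can change the output of any node. The configurations form a finite Markov chain. Hence all nodes eventually keep the correct output, with probability one, if and only if the following holds:

$$\text{Every reachable configuration can reach a stable configuration with correct outputs.}\tag{1}$$

**Definition 1.** A *query* is a map $f$ from the rankings onto a set $Y$ of *answers*. An algorithm solves it if all nodes converge with probability one to $f(\pi)$, where $\pi$ is the ranking of the input. We write $S(f)$ for the least number of states of a deterministic algorithm that solves $f$ on every connected network and every admissible input.

**Definition 2.** Two rankings are *neighbors* if they differ by exchanging the choices at two consecutive ranks. We write $R_y$ for the number of connected components of $f^{-1}(y)$ under this relation.

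**Definition 3.** Let $\chi$ be a nonconstant map from the ranks to a set of grades. The *graded query* of $\chi$ is $f(\pi)=\chi\circ\pi^{-1}$, which lists the grade of every choice. Its *blocks* are the maximal intervals of ranks on which $\chi$ is constant.

Let $k_g$ be the number of ranks with grade $g$. Exchanging two consecutive ranks preserves the answer exactly when they lie in one block. Thus all answers have the same number $R$ of components, and

$$|Y|=\frac{K!}{\prod_g k_g!},\qquad R=\frac{\prod_g k_g!}{\prod_{\text{blocks }B}|B|!}.\tag{2}$$

**Example 1.** For $K=3$, the grades $(0,1,0)$ ask for the second most popular choice. The answer "choice 2" comes from the rankings $(1,2,3)$ and $(3,2,1)$. These are not neighbors, so $R=2$.

### B. Description of the RPR Algorithm

For each answer we build a small linear system whose solutions certify that answer. The nodes store a solution in the numbers of tokens of different types. They search by reversible steps for as long as some two nodes can see that the current tokens are not a certificate.

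Fix a query $f$. If it is graded, we use its blocks. Otherwise each rank is its own block. Two rankings are *equivalent* if they place the same set of choices in each block. Equivalent rankings have the same answer.

**Definition 4.** Consider a directed acyclic graph without parallel edges or isolated vertices. It has $K$ designated *sources*, indexed by the choices and with no incoming edges. It has $K$ other designated vertices, the *sinks*, indexed by the ranks and with no outgoing edges. Some pairs of distinct edges are *forbidden*, including all pairs with a common head or a common tail.

A *routing* consists of $K$ vertex-disjoint paths from sources to sinks that together contain no forbidden pair. It *realizes* $\pi$ if source $\pi(i)$ is joined to sink $i$ for all $i$. The graph is a *router for $y$* if:

1. every realized ranking has answer $y$;
2. every ranking with answer $y$ is equivalent to a realized ranking.

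A router is part of the transition table and is unrelated to the communication network. Suppose that each answer $y$ has a router with $L_y$ edges, and let $L=\max_yL_y$. Note that $L_y\ge K$.

*1) The linear systems.* The system of answer $y$ has the following nonnegative integer variables: a flow on each edge of its router, a value $p_i$ for each rank, levels $t_1,\dots,t_{2K}$, and a slack for each of the $4K-1$ inequalities

$$t_1\ge\dots\ge t_{2K},\qquad t_{a+i}\ge p_i\ge t_{b+i}\quad\text{for each rank } i \text{ in a block }\{a+1,\dots,b\}.\tag{3}$$

Its equations are:

- at source $c$, outflow $=x_c$;
- at an inner vertex, outflow $-$ inflow $=0$;
- at sink $i$, $p_i-{}$inflow $=0$;
- for each inequality, larger side $-$ smaller side $-$ slack $=0$.

Give each equation its own unit vector. The equations of sources, sinks and inequalities use the same unit vectors for all answers. Let $\mathbf e_c$ be the unit vector of source $c$. If variable $z_j$ has column $\mathbf a_j$, the system reads

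$$\sum_j z_j\mathbf a_j=\sum_c x_c\mathbf e_c.\tag{4}$$

Each level appears in exactly one inequality that involves some $p_i$. Hence each column is a sum of at most three signed unit vectors in different coordinates. The columns of one system are distinct, and there are fewer than $L_y+7K\le 8L_y$ of them.

*2) The tokens.* Put $\mu=8L$. Choose a power of two $h$ with $6\mu\le h^2<24\mu$, and let $W=\{1,h,h^2\}$ be the set of *weights*. The list $\mathcal M$ consists of the following pairs of vectors.

- For each $w\in W$ and each column $\mathbf u_1+\mathbf u_2$ or $\mathbf u_1+\mathbf u_2+\mathbf u_3$ of any system, written in signed unit vectors, the pair $(w\mathbf u_1,w\mathbf u_2)$. In the second case we also include $(w\mathbf u_1+w\mathbf u_2,w\mathbf u_3)$.
- For each $w\in W$ and each unit vector $\mathbf e$, the pair $(w\mathbf e,-w\mathbf e)$.
- For each unit vector $\mathbf e$ of a source or an inequality, and each power $1\le 2^k<h^2$, the pairs $(2^k\mathbf e,2^k\mathbf e)$, $(-2^k\mathbf e,-2^k\mathbf e)$ and $(2^k\mathbf e,-2^k\mathbf e)$.

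The *tokens* are $\mathbf 0$ and the vectors $\mathbf a$, $\mathbf b$, $\mathbf a+\mathbf b$ for $(\mathbf a,\mathbf b)\in\mathcal M$. For such a pair, a *merge* replaces the tokens $(\mathbf a,\mathbf b)$ by $(\mathbf a+\mathbf b,\mathbf 0)$. A *split* is the reverse step. Only $O(K)$ coordinates have intermediate powers of two, so

$$|\mathcal M|=O\Big(\sum_yL_y+K\log L\Big).\tag{5}$$

*3) The states.* A node holds a token and a tag, and it is awake or asleep. Each token has a cyclically ordered list of allowed tags.

- The zero token allows every answer and every pair in $\mathcal M$.
- A nonzero token allows answer $y$ if it equals $w\mathbf a_j$ for some $w\in W$ and some variable $j$ of system $y$. The token then determines both $w$ and $j$.
- A token that allows no answer has the single tag $\bot$.

A node outputs its tag if the tag is an answer, and a fixed answer otherwise. A node voting for $c$ starts asleep with token $\mathbf e_c$ and the first tag of its list.

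Answer $y$ is allowed by at most $1+24L_y$ tokens. Therefore the number of states also satisfies the bound in (5).

Two nodes are *compatible* if they have the same tag $y\in Y$ and their tokens do not belong to a forbidden pair of edges of router $y$. Otherwise they *conflict*.

**Algorithm 1 (RPR).** One of six actions is applied to an ordered pair $(v,u)$ of adjacent nodes. An action does nothing if its condition fails.

1. *Wake:* if $v$ conflicts with $u$, or $u$ is awake, then $v$ wakes.
2. *Sleep:* $v$ falls asleep.
3. *Retag:* if $v$ is awake, it takes the next tag in its list.
4. *Merge:* if both are awake and hold $(\mathbf a,\mathbf b)\in\mathcal M$, their tokens become $(\mathbf a+\mathbf b,\mathbf 0)$.
5. *Split:* if both are awake, $u$ holds $\mathbf 0$ with tag $(\mathbf a,\mathbf b)$, and $v$ holds $\mathbf a+\mathbf b$, their tokens become $(\mathbf a,\mathbf b)$.
6. *Swap:* the nodes exchange their states.

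After a merge or split, both nodes take the first tags of their new lists. For now, the action is chosen uniformly at random. Lemma 3 removes this randomness.

## III. Convergence Analysis

We first show that a configuration without conflicts is correct, and then that such a configuration can always be reached.

### A. Configurations Without Conflicts

**Lemma 1.** *If a configuration reachable from an admissible input has no conflicting pair of nodes, adjacent or not, then all outputs are correct.*

*Proof:* All nodes have the same tag $y\in Y$. Let $z_j$ be the total weight of the tokens that belong to variable $j$ of system $y$. Every action preserves the sum of all tokens, so $z$ satisfies (4).

No two edges with positive flow form a forbidden pair. In particular, each vertex has at most one incoming and one outgoing edge with positive flow. The flow $x_c>0$ from source $c$ therefore follows a single path to a sink, and these $K$ paths form a routing. It realizes a ranking $\pi$ with $f(\pi)=y$ and $p_i=x_{\pi(i)}$.

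Let $i$ lie in the block $\{a+1,\dots,b\}$, and let $i'$ lie in a later block $\{a'+1,\dots,b'\}$. Since $b+i\le2b<a'+i'$, the inequalities (3) give

$$p_i\ge t_{b+i}\ge t_{a'+i'}\ge p_{i'}.$$

Sorting the choices within each block thus turns $\pi$ into the ranking of the input. Its answer is also $y$. ∎

### B. Reaching a Certificate

**Lemma 2.** *Let $x$ be admissible with answer $y$, and let $n\ge1400L^{3/2}$. Merges and splits can turn the $n$ initial tokens into $n$ tokens that all allow the tag $y$ and are pairwise compatible under that tag.*

*Proof:* Take a routing in router $y$ that realizes a ranking equivalent to that of $x$. Send flow $x_c$ along the path from source $c$, and let $p_i$ be the flow into sink $i$. For each block $\{a+1,\dots,b\}$, set $t_{2a+1},\dots,t_{a+b}$ to its largest value $p_i$, and set $t_{a+b+1},\dots,t_{2b}$ to its smallest. Then (3) holds. With the resulting slacks, we have a solution of (4) whose entries are at most $n$.

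Write each variable as $z_j=d_0+d_1h+d_2h^2$ with $0\le d_0,d_1<h$. Represent it by $d_k$ tokens $h^k\mathbf a_j$ for $k=0,1,2$. The total number $T$ of these tokens satisfies

$$3T\le3\mu\Big(\frac n{h^2}+2h\Big)\le\frac n2+6\mu h\le n,$$

because $12\mu h<60\mu^{3/2}<1400L^{3/2}$. Add $n-T$ zero tokens. This multiset has the required properties. Since merges and splits are reversible, it suffices to turn it into the initial multiset.

First, split every nonzero token into at most three tokens of the form $\pm w\mathbf e$. There are enough zero tokens because $3T\le n$.

Second, consider an inner vertex or a sink on a path of the routing. The two variables that meet there have the same value, and hence the same digits. For each weight $w$, its coordinate therefore has equally many tokens $w\mathbf e$ and $-w\mathbf e$. Merge them into zero tokens. Vertices outside the routing have no tokens.

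Third, consider the coordinate of an inequality. Its tokens are signed powers of two times one unit vector, and their sum is zero. If any remain, the smallest absolute value occurs at least twice. If this value is below $h^2$, two such tokens can be merged whatever their signs. If it is $h^2$, all the tokens have this absolute value, so two have opposite signs and can be merged. Each merge lowers the number of nonzero tokens, so all of them eventually disappear.

Only positive multiples of the source vectors remain, with total weight $x_c$ at source $c$. Halve them repeatedly. The total weight is $n$, so a zero token is available whenever some weight exceeds one. The result is the initial multiset. ∎

### C. Deterministic Implementation

The order of contacts can select the actions. This is a familiar device in population protocols, and we prove the form we need.

**Lemma 3.** *Suppose that an algorithm with $s$ states applies one of $r$ deterministic actions, chosen uniformly, at each contact. There is a deterministic algorithm with $(r+1)s$ states that is correct on every connected network and input on which the first one is correct.*

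*Proof:* Give each node a counter modulo $r+1$. When $u$ contacts $v$ and the counter of $v$ is $j\ne0$, apply action $j$ to $(v,u)$ and reset the counter of $v$. In every contact, also increment the counter of the caller. A contact performs at most one action, so reachable configurations project to reachable ones. A configuration with a stable projection is stable.

From any configuration, all counters can be made zero. Root a spanning tree, and let each nonroot node be contacted by its parent, in order of decreasing depth. Then let the root contact a child until the root's counter is zero.

When all counters are zero, let $v$ contact $u$ exactly $j$ times, and then let $u$ contact $v$ exactly $r+1$ times. This applies action $j$ to $(v,u)$, applies no other action, and leaves all counters at zero. Thus any sequence of actions can be carried out, and (1) is inherited. ∎

**Theorem 1.** *Suppose that each answer $y$ of a query has a router with $L_y\le L$ edges. A deterministic algorithm with $O(\sum_yL_y+K\log L)$ states solves the query for all admissible inputs on every connected network with $n\ge1400L^{3/2}$ nodes.*

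*Proof:* By Lemma 3, it suffices to verify (1) for Algorithm 1. Swaps can permute the states arbitrarily on a connected graph, so any two states can be brought together.

Take a reachable configuration. If it has no conflict, put all nodes to sleep. Only swaps have an effect from then on. The configuration is stable, and it is correct by Lemma 1.

If it has a conflict, wake one of the conflicting nodes and then all the others. Every merge is now available, and so is every split after retagging a zero token. Undo the earlier merges and splits to recover the initial tokens. Apply Lemma 2, give every node the correct tag, and put all nodes to sleep. The result is stable and correct. ∎

**Remark 1.** The same proofs apply to positive counts with ties when $n\ge1400L^{3/2}$. The nodes then agree on the answer of one ranking that lists the counts in nonincreasing order.

## IV. Optimal Number of States

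### A. Small Routers

We use two classical results.

- *Superconcentrators* [15], [16]. For every $k$ there is a directed acyclic graph with $k$ inputs, $k$ outputs and $O(k)$ edges in which any $j$ inputs can be joined to any $j$ outputs, in some order, by vertex-disjoint paths. By adding $2k$ edges, we may assume that inputs have no incoming edges and outputs have no outgoing edges.
- *Permutation networks* [17], [18]. For every $K$ there is a sequence of $O(K\log K)$ switches, each acting on two of $K$ lines, such that every permutation is obtained by exchanging the two lines at some of the switches.

**Lemma 4.** *Every answer of a graded query has a router with $O(K+\log R)$ edges.*

*Proof:* Fix an answer $y$. We build a separate graph for each grade. It leads from the choices to which $y$ gives that grade to the ranks of that grade. Every realized ranking then has answer $y$. We forbid only pairs of edges with a common head or tail.

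Suppose that the grade has $k$ ranks, in blocks of sizes $r_1,\dots,r_q$. By Kraft's inequality, there is a rooted tree with at most two children per vertex whose leaves are these blocks, with leaf $j$ at depth

$$\ell_j=1+\lceil\log(k/r_j)\rceil.$$

For a tree vertex $v$, let $\kappa_v$ be the total size of the blocks in its subtree, and give it $\kappa_v$ terminals. The terminals of the root are the $k$ sources. The terminals of a leaf are the sinks of its block. For each child $v'$ of $v$, insert a superconcentrator whose inputs are the terminals of $v$, and use $\kappa_{v'}$ of its outputs as the terminals of $v'$.

Consider any assignment of the $k$ choices to blocks with the prescribed sizes. Route them down the tree. At $v$, exactly $\kappa_{v'}$ terminals carry choices destined for the subtree of $v'$, and the corresponding superconcentrator joins them to the terminals of $v'$. The superconcentrators of two children share only their inputs, so all paths are disjoint. This proves the second router property.

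The number of edges is at most a constant times

$$\sum_{v\text{ internal}}\kappa_v=\sum_jr_j\ell_j\le2k+\sum_jr_j\log\frac k{r_j}\le4k+\log\frac{k!}{\prod_jr_j!}.$$

The last step uses $k!\ge(k/e)^k$ and $r!\le r^r$. Summing over the grades and using (2) completes the proof. ∎

The *parity query* has answer $0$ for even permutations and $1$ for odd permutations.

**Lemma 5.** *Both answers of the parity query have routers with $O(K\log K)$ edges.*

*Proof:* Take a permutation network with $J=O(K\log K)$ switches, and start line $c$ at source $c$. For each switch, add a new vertex on each of its two lines. Join the previous ends of these lines to the new vertices by two straight and two crossed edges. Finally, join the ends of lines $2,\dots,K$ to sinks $2,\dots,K$.

Add vertices $(j,\varepsilon)$ for $0\le j\le J$ and $\varepsilon\in\{0,1\}$, and join the end of line 1 to $(0,0)$. From $(j-1,\varepsilon)$, add two edges:

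- an edge to $(j,\varepsilon)$, forbidden together with each crossed edge of switch $j$;
- an edge to $(j,1-\varepsilon)$, forbidden together with each straight edge of switch $j$.

In the router for $y$, only $(J,y)$ is joined to sink 1. Pairs with a common head or tail are forbidden as usual.

A routing uses both straight edges or both crossed edges at every switch. The path through the added vertices must change $\varepsilon$ exactly at the crossed switches. It therefore reaches sink 1 if and only if the permutation has parity $y$. ∎

### B. Lower Bounds

In this part, the algorithm may be randomized. It need only solve $f$ on complete graphs, for admissible inputs with $n\ge n_0$, where $n_0$ is arbitrary. Let $Q$ be its state set and $Q_y$ the set of states with output $y$. We delete all states that cannot be produced from any input, admissible or not.

A configuration is now a vector in $\mathbb N^Q$. We write $I(x)$ for the initial configuration of $x$, and $C\to C'$ if $C'$ is reachable from $C$. The map $I$ is linear. Additional nodes can stay idle, so $C\to C'$ implies $C+Z\to C'+Z$ for all $Z\in\mathbb N^Q$. A configuration is *$y$-stable* if all configurations reachable from it are supported in $Q_y$.

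Call $f$ *sensitive* if, for every two choices, there is a ranking in which they are consecutive and exchanging them changes the answer. Graded queries and the parity query are sensitive. The next lemma is the counting argument of [1], [6].

**Lemma 6.** *If $f$ is sensitive, then $|Q_y|\ge K$ for every answer $y$.*

*Proof:* Let $x\ne x'$ be admissible inputs of the same size $n\ge n_0$, and put $\delta=x-x'$. There are choices $a,b$ with $\delta_a\ge1$ and $\delta_b\le-1$. Take a ranking in which $a$ immediately precedes $b$ and their exchange changes the answer. Choose an input $w\ge x$ with this ranking, with $w_a=w_b+1$, and with all other consecutive gaps larger than $2\|\delta\|_\infty$.

The input $w-\delta$ is admissible, and its ranking differs from that of $w$ exactly by exchanging $a$ and $b$. So $x+(w-x)$ and $x'+(w-x)$ have different answers. By (1), they cannot reach a common configuration. Hence neither can $x$ and $x'$.

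For fixed $K$, there are $\Omega(n^{K-1})$ admissible inputs of size $n$ with answer $y$. They reach pairwise different $y$-stable configurations. There are at most $(n+1)^{|Q_y|-1}$ such configurations of size $n$. Letting $n$ grow gives the claim. ∎

The next bound counts the sets of states that can be numerous in a stable configuration.

**Theorem 2.** *For every query and every answer $y$, we have $|Q_y|\ge\log R_y$.*

*Proof:* The configurations that are not $y$-stable form an upward closed set. By Dickson's lemma, this set has finitely many minimal elements. Let $\beta\ge1$ bound all their entries, and define

$$\operatorname{big}(C)=\{q:C(q)\ge\beta\}.$$

If $C$ is $y$-stable and $Z\ge0$ is supported in $\operatorname{big}(C)$, then $C+Z$ is $y$-stable. Indeed, any one of these minimal elements that lies below $C+Z$ would also lie below $C$.

Let $x$ be admissible with answer $y$. All its entries are positive, so large multiples of $x$ can produce every state many times. Thus for every $M$ there are an integer $N_M\ge\max(M,n_0)$ and an execution

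$$I(N_Mx)\to G_M\to C_M,\tag{6}$$

where $G_M$ has at least $M$ nodes in every state and $C_M$ is $y$-stable. Choose a set $B(x)\subseteq Q_y$ that equals $\operatorname{big}(C_M)$ for infinitely many $M$, and keep only those $M$.

*Claim.* If $x$ and $x'$ have answer $y$ and $B(x)=B(x')$, then every vector $x+\theta x'$ with $\theta>0$ and distinct entries has a ranking with answer $y$.

To prove the claim, consider the executions (6) for $x'$, with multipliers $N'_M$ and final configurations $C'_M$. Let $\sigma_M$ count how often each possible transition $(q_1,q_2)\mapsto(q_3,q_4)$ is used. The entries of $C'_M$ outside $B(x')$ are bounded, so we may pass to a subsequence on which they are constant. By Dickson's lemma, this subsequence has indices $M_1<M_2$ with

$$N'_{M_1}<N'_{M_2},\qquad C'_{M_1}\le C'_{M_2},\qquad\sigma_{M_1}\le\sigma_{M_2}.$$

Call the three differences $k$, $Z$ and $\sigma$. The vector $Z$ is nonnegative and supported in $B(x')=B(x)$. The transitions counted by $\sigma$ have total effect $Z-I(kx')$.

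Return to the executions for $x$, and take $M\ge2\|\sigma\|_1$. The configuration $G_M$ has enough nodes in every state to perform these transitions in any order. Hence

$$G_M+I(kx')\to G_M+Z.$$

The part $G_M$ is restored, so the step can be repeated. For every integer $\lambda\ge0$, we obtain

$$I(N_Mx+\lambda kx')\to G_M+\lambda Z\to C_M+\lambda Z.$$

The last configuration is $y$-stable. So $N_Mx+\lambda kx'$ has answer $y$ whenever it is admissible. The ratios $\lambda k/N_M$ are dense in $(0,\infty)$, because $k$ is fixed and $N_M\to\infty$. The ranking is locally constant at a vector with distinct entries, and the claim follows.

Now choose $R_y$ admissible inputs, one with a ranking in each component of $f^{-1}(y)$. We require that any two of them, $x$ and $x'$, satisfy

$$(x_a-x_b)(x'_c-x'_d)\ne(x_c-x_d)(x'_a-x'_b)$$

for all different two-element sets $\{a,b\}$ and $\{c,d\}$. This excludes the zeros of finitely many nonzero polynomials from a nonempty open set. Suitable rational vectors therefore exist, and we scale them to integers.

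As $\theta$ grows from zero, the vector $x+\theta x'$ has at most one tied pair at a time. Its ranking moves from that of $x$ to that of $x'$ through neighbors. If $B(x)=B(x')$, the claim puts this whole path inside $f^{-1}(y)$, although its ends lie in different components. Hence the $R_y$ chosen inputs give different subsets of $Q_y$, and $R_y\le2^{|Q_y|}$. ∎

### C. Matching the Bounds

**Theorem 3.** *There is an absolute constant $C$ such that every graded query on $K\ge2$ choices satisfies*

$$|Y|\max\{K,\log R\}\le S(f)\le C\,|Y|\,(K+\log R),$$

*with $|Y|$ and $R$ given by (2). The parity query satisfies*

$$2\max\{K,\log(K!/2)\}\le S(f)\le C\,K\log K.$$

*The upper bounds hold for all admissible inputs on all connected networks. The lower bounds hold even for randomized algorithms that need only be correct for admissible inputs on sufficiently large complete graphs.*

*Proof:* The sets $Q_y$ are disjoint, so the lower bounds follow from Lemma 6 and Theorem 2. For parity, neighboring rankings always have different answers, which gives $R_y=K!/2$.

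For the upper bounds, apply Theorem 1 to the routers of Lemmas 4 and 5. Since $R\le K!$, in both cases $L=O(K\log K)$, and so $K\log L=O(K\log K)$. For a graded query this term is absorbed because $|Y|\ge K$.

It remains to check the size condition. There is an absolute constant $K_0$ such that $K(K+1)/2\ge1400L^{3/2}$ whenever $K\ge K_0$. For these $K$, every admissible input is large enough. For $K<K_0$, use the basic DMVR algorithm [1, Theorem 1]. It has a deterministic transition rule and finds the full ranking on every connected network, with a number of states that depends only on $K$. These finitely many cases are absorbed in $C$. ∎

The constant $C$ is very large because of the last step, and we have not tried to optimize it. Table I lists some consequences.

**Table I. Optimal number of states for positive, distinct vote counts**

| Required output | Components per answer | $S(f)$ |
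|---|---|---|
| Set of the top $m$ choices, $1\le m<K$ | $1$ | $\Theta\big(K\binom Km\big)$ |
| Ordered list of the top $m$ choices, $1\le m\le K$ | $1$ | $\Theta\big(K\cdot K!/(K-m)!\big)$ |
| Choice of rank $m$ | $\binom{K-1}{m-1}$ | $\Theta(K^2)$ |
| Set of choices of even rank | $\lfloor K/2\rfloor!\,\lceil K/2\rceil!$ | $\Theta\big(\binom K{\lfloor K/2\rfloor}K\log K\big)$ |
| Parity of the ranking | $K!/2$ | $\Theta(K\log K)$ |

**Remark 2.** For even $K$, the top half of the choices and the choices of even rank have the same possible answers. The counting argument of Lemma 6 gives the same bound for both. Their optimal numbers of states nevertheless differ by a factor of order $\log K$.

## V. The Rank of a Node's Own Choice

We now ask each node to output only the rank of the choice it voted for. At convergence, the nonempty value sets of DMVR are the nested sets $\{c:x_c\ge j\}$ for $j\ge1$. They are the columns of a Young diagram whose rows are the choices. We let each node store one cell of this diagram.

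**Theorem 4.** *On complete graphs with admissible inputs, every node can learn the rank of its own choice with $4K^2$ states by a randomized algorithm, and with $24K^2$ states by a deterministic one. Every algorithm for this problem has at least $K^2$ states.*

*Proof:* A node stores its choice, a row $r\in[K]$, a mark *free* or *covered*, and whether it is awake. It outputs its row. Initially it is asleep and free in row 1. Two nodes conflict if they have the same choice and different rows, or different choices and the same row.

There are five actions, chosen uniformly at random. Wake and Sleep are as in Algorithm 1. The other three need both nodes to be awake, and they never change a node's choice.

- *Trade* exchanges the rows and marks of the two nodes.
- *Stack* turns $(r,\text{free}),(1,\text{free})$ into $(r,\text{covered}),(r+1,\text{free})$, for $r<K$.
- *Unstack* reverses Stack.

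For every $r<K$, the number of covered nodes in row $r$ always equals the number of nodes in row $r+1$. Hence the row sizes are nonincreasing. In a configuration without conflicts, each choice fills exactly one row, so all outputs are correct. Putting all nodes to sleep then makes the configuration stable.

If there is a conflict, wake all nodes and undo the earlier Trade, Stack and Unstack actions. For each $j=1,\dots,\max_cx_c$, stack fresh nodes into a column of height $|\{c:x_c\ge j\}|$. These columns use exactly $n$ nodes. Row $r$ then has $x_{\pi(r)}$ nodes, where $\pi$ is the true ranking. Trades place all voters of $\pi(r)$ in row $r$, which removes every conflict. This proves (1) with $4K^2$ states, and Lemma 3 gives the deterministic bound.

For the lower bound, suppose that one state can be held by a voter of $a$ in some execution and by a voter of $b\ne a$ in another. Run the two executions on disjoint sets of nodes, adding idle nodes to make the total input admissible. Two nodes with different choices now have the same state.

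Continue to a stable configuration with correct outputs. The graph is complete, so the same continuation is possible with these two nodes interchanged. It ends in a stable configuration where each outputs the other's rank, which is a contradiction. Thus each state that occurs belongs to a single choice. Each choice can have any of the $K$ ranks, so there are at least $K^2$ states. ∎

## VI. Conclusions

For positive and distinct vote counts under random contacts, we determined the optimal number of states for every graded ranking problem up to a constant factor. Each answer costs on the order of $K$ states to retain the vote counts, and on the order of $\log R$ states to distinguish its components. The same methods give tight orders for the parity of the ranking and, in complete graphs, for the rank of a node's own choice.

Our algorithms search blindly and may be very slow. It remains open whether the same numbers of states are compatible with fast convergence or with weakly fair scheduling. It is also open whether the formula of Theorem 3 extends to all nonconstant queries that treat the choices symmetrically.
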